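# The Dimension-Free Iteration Complexity for Inverting Variance Exploding Diffusion Models: The Backward Error of the ODE Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability flow ODE (PFODE) of a variance exploding (VE) diffusion model turns a Gaussian seed into a sample, and also encodes a sample as a seed. On general data, the guarantees available for its Euler discretization (DDIM) need a number of steps that grows with the ambient or intrinsic dimension. We show that the *backward* error per coordinate has no such cost. Assume exact scores and a finite second moment, and stop at a noise level $\delta>0$. Then the $K$-step sampler reproduces each output of the exact flow from another seed, and the mean squared distance between the two seeds is at most $\frac43\theta^2\mathcal I$. Here $\theta$ is the largest relative stepsize and $\mathcal I$ is the mutual information between the data and its $\delta$-noised version. Hence $\widetilde O(1/\epsilon)$ steps give seed error $\epsilon$ per coordinate, independently of the dimension once the noise range and the second moment per coordinate are fixed. For exponential stepsizes, Gaussian data attain the bound up to a constant. Up to an additive score error, the same rate holds for every continuous, uniformly accurate score. We also obtain $\widetilde O(1/\epsilon^2)$ for $L^2$-accurate scores with monotone denoisers, and for explicit DDIM inversion with uniformly accurate scores.

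## 1 Introduction

A diffusion model consists of a process that adds noise to data and a process that removes it. In the VE model of Karras et al. (2022), the forward process is
$$\mathrm dX_t=\sqrt{2t}\,\mathrm dB_t,\qquad X_0\sim q_0\text{ on }\mathbb R^d .$$
Time is then the noise level: the marginal at time $\sigma$ is $q_\sigma=q_0*\mathcal N(0,\sigma^2I_d)$. The same marginals are carried by the PFODE (Song et al., 2021b)
$$\frac{\mathrm dx}{\mathrm d\sigma}=-\sigma\nabla\log q_\sigma(x).\tag{1}$$
Solving (1) from a large level $T$ down to a small level $\delta$ generates a sample. Solving it in the other direction encodes a sample as a seed, which is the basis of interpolation and editing (Song et al., 2021a). In both uses, (1) is replaced by $K$ large steps.

The theory of large steps is much weaker than the practice. Yang, Jiang and Li (2025) give polynomial guarantees for VE models with bounded support. They observe that the absence of a drift makes these models suited to large, exponentially decaying stepsizes. However, their PFODE sampler needs a Langevin corrector to prevent exponential error growth, and its predictor alone takes $\widetilde O(d^3)$ steps. The corrector also makes the map from seeds to samples random. Without a corrector, total variation (TV) bounds are linear in the ambient or intrinsic dimension (Li et al., 2024; Liang et al., 2025). Some growth is unavoidable: with polynomially accurate scores, every sampler needs $\widetilde\Omega(\sqrt d)$ queries for constant TV error (Xun and Price, 2026).

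These results measure the *forward* error: they fix the seed law and compare outputs. When a problem may be ill-conditioned, numerical analysis also measures the *backward* error, which fixes the output and compares inputs. For the PFODE, the backward error is exactly the error of encoding. This leads to the following question.

*For arbitrary data and without a corrector, does the large-step VE sampler follow the PFODE from a nearby seed, with a number of steps that does not grow with the dimension?*

### 1.1 Our Contributions

We answer this question affirmatively and determine the rate for exact scores. Table 1 summarizes the results.

**The exact score: an optimal first-order bound.** For every data distribution with finite second moment and every time grid, the mean squared seed error is at most $\frac43\theta^2\mathcal I$ (Theorem 1). The same bound holds along the entire trajectory. It contains no Lipschitz constant, support radius or ambient dimension, and it does not require small steps. With exponential stepsizes it is sharp up to a constant. On Gaussian data, no other grid improves the worst-case rate by more than a logarithmic factor (Theorem 2).

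**The exact score: low-dimensional data.** The data enter only through $\mathcal I$. On a $d'$-dimensional subspace, $\widetilde O(\sqrt{d'}/\epsilon)$ steps give *total* seed error $\epsilon$ (Corollary 3). The frozen-score predictor of Yang, Jiang and Li (2025) is also first order per coordinate, but does not adapt in this way (Corollary 4).

**The approximated score: errors are not amplified.** With exponential stepsizes, a score error $\epsilon_{\rm score}$ adds $O(\epsilon_{\rm score}\log(T/\delta))$ to the seed error. We prove this for uniformly accurate continuous scores, and for $L^2$-accurate scores with monotone denoisers (Theorem 3). For uniformly accurate scores, it also holds for explicit DDIM inversion, which evaluates the score $K$ times in total (Theorem 4).

| Inversion | Score | Steps | Reference |
|---|---|---|---|
| Exact | exact | $\widetilde O(d/\epsilon)$ | from Brosse and Dalalyan (2026) |
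| Exact | exact | $\widetilde O(d^{3/4}/\epsilon)$ | from Gao and Jiao (2026) |
| Exact | exact | $\widetilde O(1/\epsilon)$ | Corollary 1 |
| Exact | exact | $\Omega(1/\epsilon)$ | Theorem 2 |
| Exact | uniformly accurate | $\widetilde O(1/\epsilon)$ | Theorem 3(i) |
| Exact | $L^2$-accurate, monotone | $\widetilde O(1/\epsilon^2)$ | Theorem 3(ii) |
| Explicit | uniformly accurate | $\widetilde O(1/\epsilon^2)$ | Theorem 4 |

Table 1: Steps for root mean square seed error $\epsilon\sqrt d$, for data with finite second moment. The last three rows require $\epsilon_{\rm score}\lesssim\epsilon\sqrt d/\log(T/\delta)$. The first two rows are what the local error bounds in those papers imply (Appendix B).

A small backward error does not by itself make the output law close to the data. Our forward guarantee (Corollary 2) additionally assumes that the sampler, as a whole, is Lipschitz.

## 2 Related Work

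**Theoretical analysis for reverse SDE.** Benton et al. (2024) prove KL bounds that are nearly linear in $d$. Reeves and Pfister (2025), Wainwright (2026) and Aghapour and Bayraktar (2026) control the discretization error through the minimum mean square error (MMSE) curve and the mutual information. The same curve appears in our proof. Their arguments use the injected noise, which the PFODE does not have.

**Theoretical analysis for reverse PFODE.** Chen et al. (2023) introduced the predictor-corrector analysis that Yang, Jiang and Li (2025) adapt to VE models. Recent samplers of this type reach $\widetilde O(\sqrt d)$ queries (arXiv:2612.31494). Without a corrector, $L^2$ score accuracy alone does not give Wasserstein convergence (Zhou, 2026). Wasserstein bounds are known under a condition on the posterior covariance (arXiv:2612.49447).

The closest assumption-free results are local. Brosse and Dalalyan (2026) bound the root mean square acceleration of (1) by $O(d^{3/2}/\sigma)$. Gao and Jiao (2026) show that its worst-case order is exactly $d^{5/4}/\sigma$. Summing a worst-case acceleration bound therefore cannot give Theorem 1.

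**Inversion and backward error.** Hong et al. (2024) invert DDIM by implicit steps, and Verbii (2026) shows that such a step is a convex program for the exact denoiser. The stability of the flow in the encoding direction is a known consequence of semi-log-convexity (Mikulincer and Shenfeld, 2022). Comparing a numerical orbit with a true orbit from another initial point is called shadowing (Hammel et al., 1987).

For monotone operators, the implicit Euler method has order $1/2$ (Crandall and Liggett, 1971). For gradients of a *time-independent* convex function it has order $1$ (Rulla, 1996; Nochetto et al., 2000). We use approximate subgradients (Brøndsted and Rockafellar, 1965) and the stability of proximal steps (Rockafellar, 1976). The new ingredient is Lemma 1, which controls the time dependence of the diffusion potential.

## 3 Variance Exploding Diffusion Models

### 3.1 The Euler Sampler

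Fix a grid $T=\sigma_0>\dots>\sigma_K=\delta>0$, and let $s_k$ approximate $\nabla\log q_{\sigma_k}$. Given a seed $z$, the Euler discretization of (1) is
$$x_0=Tz,\qquad x_{k+1}=x_k+(\sigma_k-\sigma_{k+1})\,\sigma_k\,s_k(x_k).\tag{2}$$
This is DDIM in VE coordinates. We write $G(z)=x_K$ when the scores are exact, and $\widehat G(z)=x_K$ in general. The relative stepsizes and their sums are
$$\theta_k=\frac{\sigma_k}{\sigma_{k+1}}-1,\qquad \theta=\max_k\theta_k,\qquad S_1=\sum_k\theta_k,\qquad S_2=\sum_k\theta_k^2 .$$

We consider two schedules. The EDM stepsize with parameter $a\ge1$ spaces the numbers $\sigma_k^{1/a}$ uniformly. The exponential stepsize ($a=\infty$) spaces $\log\sigma_k$ uniformly. Put
$$\Lambda_a=a\big((T/\delta)^{1/a}-1\big),\qquad \Lambda=\Lambda_\infty=\log(T/\delta).$$
In both cases $\log(1+\theta)\le\Lambda_a/K$. For the exponential stepsize with $K\ge\Lambda$, this gives $S_1\le2\Lambda$ and $S_2\le3\Lambda^2/K$.

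### 3.2 The Seed Error

Let $\Phi(z)$ be the value at level $\delta$ of the solution of (1) that starts at $Tz$. Both $\Phi$ and $G$ are bijections of $\mathbb R^d$ (Appendix A). For $x\sim q_\delta$, define
$$z^\star=\Phi^{-1}(x),\qquad z=G^{-1}(x),\qquad \mathcal E_K=\|z-z^\star\|_2 .$$
Since $G(z)=\Phi(z^\star)$, the number $\mathcal E_K$ is both the backward error of sampling and the error of encoding. A standard Gaussian seed has norm about $\sqrt d$, so $\mathcal E_K/\sqrt d$ is the error per coordinate.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$ and $\gamma=\mathcal N(0,I_d)$. For independent $X\sim q_0$ and $Z\sim\gamma$, we set $M=\|X\|_2$ and $\mathcal I=I(X;X+\delta Z)$, measured in nats. A map $F$ is monotone if $\langle F(v)-F(w),v-w\rangle\ge0$ for all $v,w$. The notation $\widetilde O$ hides powers of $\log(2T/\delta)$ and $\log(2+M^2/(d\delta^2))$.

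## 4 Guarantee for the Exact Score

All of our results make the following assumption on the data. It is weaker than bounded support.

**Assumption 1.** $M<\infty$.

**Theorem 1.** *Let Assumption 1 hold, let the scores be exact, and take any grid. For $x\sim q_\delta$, let $(x_k)$ be the trajectory of (2) that ends at $x$. Let $x(\sigma)$ be the solution of (1) with $x(\delta)=x$. Then*
$$\mathbb E\max_{0\le k\le K}\frac{|x_k-x(\sigma_k)|^2}{\sigma_k^2}\le\frac43\,\theta^2\,\mathcal I .$$
*In particular, $\mathcal E_K\le2\theta\sqrt{\mathcal I/3}$. The law $\nu$ of $z$ satisfies*
$$G_\#\nu=q_\delta,\qquad W_2(\nu,\gamma)\le2\theta\sqrt{\mathcal I/3}+M/T .$$

Thus the $K$-step sampler is exact once its seed law is moved slightly. The Gaussian channel capacity gives $\mathcal I\le\frac d2\log(1+M^2/(d\delta^2))$, and hence the iteration complexity.

**Corollary 1.** *In the setting of Theorem 1, use the EDM or exponential stepsize with $K\ge\Lambda_a$. Then $\mathcal E_K\le2\Lambda_a\sqrt{\mathcal I}/K$. Moreover, $\mathcal E_K\le\epsilon\sqrt d$ whenever also*
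$$K\ge\frac{\Lambda_a}{\epsilon}\sqrt{2\log\Big(1+\frac{M^2}{d\delta^2}\Big)} .$$

**Remark 1.** The constants are usable. Take the EDM noise range $T=80$, $\delta=0.002$, and data with $M^2\le d/4$. With $1000$ exponential steps, Theorem 1 bounds the error per coordinate by $0.03$. This holds for every such distribution in every dimension.

The next result shows that the rate cannot be improved.

**Theorem 2.** *Let the scores be exact and $K\ge\Lambda\ge1$.*

*(i) For the exponential stepsize and $q_0=\mathcal N(0,\delta^2I_d)$, we have $\mathcal E_K\ge\theta\sqrt{\mathcal I}/20$.*

*(ii) For every grid, there is $\tau\in[\delta,T]$ such that $q_0=\mathcal N(0,\tau^2I_d)$ gives $\mathcal E_K\ge\Lambda\sqrt d/(12K)$.*

*Both lower bounds also hold for $W_2(\nu,\gamma)$.*

The distributions in (ii) have $\mathcal I=O(d\Lambda)$. In the worst case over them, no grid beats the bound of Corollary 1 for the exponential stepsize by more than $O(\sqrt\Lambda)$.

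Forward error is at most backward error times a condition number. Only the end-to-end map matters here, and the individual steps need not be controlled.

**Corollary 2.** *In the setting of Theorem 1, suppose that $G$ is $L$-Lipschitz. Then $\|G(z^\star)-\Phi(z^\star)\|_2\le2L\theta\sqrt{\mathcal I/3}$, and*
$$W_2(G_\#\gamma,q_0)\le L\big(2\theta\sqrt{\mathcal I/3}+M/T\big)+\delta\sqrt d .$$

### 4.1 Low-Dimensional Data

**Corollary 3.** *In the setting of Theorem 1, use the exponential stepsize with $K\ge\Lambda$. Then $\mathcal E_K\le2\Lambda\sqrt J/K$ in each of the following cases.*

*(i) $q_0$ is supported on a $d'$-dimensional linear subspace, and $J=\frac{d'}2\log(1+M^2/(d'\delta^2))$.*

*(ii) The support of $q_0$ is covered by $N$ balls of radius $r$, and $J=\log N+r^2/(2\delta^2)$.*

Yang, Jiang and Li (2025) discretize (1) differently, by freezing the score:
$$x_{k+1}=x_k+\tfrac12(\sigma_k^2-\sigma_{k+1}^2)\nabla\log q_{\sigma_k}(x_k).\tag{3}$$

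**Corollary 4.** *Let Assumption 1 hold and $\theta\le1$. The sampler (3) is a bijection, and its seed error is at most*
$$2\theta\sqrt{\mathcal I/3}+\tfrac12S_2\sqrt{2d+5\mathcal I}.$$
*If $q_0$ is the point mass at $0$, so that $\mathcal I=0$, its seed error equals $\sqrt d\,\big(1-\prod_k\operatorname{sech}\log(1+\theta_k)\big)$.*

With exponential steps, both discretizations are therefore first order per coordinate. Only (2) is free of the ambient dimension in total error.

## 5 Guarantee for the Approximated Score

### 5.1 The Inversion Algorithms

*Exact inversion* solves $\widehat G(\hat z)=x$, one step of (2) at a time. *Explicit inversion* is the cheaper rule commonly called DDIM inversion:
$$y_K=x,\qquad y_k=y_{k+1}-(\sigma_k-\sigma_{k+1})\,\sigma_{k+1}\,s_{k+1}(y_{k+1}),\qquad\tilde z=y_0/T .\tag{4}$$

We use two alternative assumptions on the score. The first places no restriction on its derivatives. The second uses the $L^2$ error of Yang, Jiang and Li (2025), together with a property that every exact denoiser has.

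**Assumption 2.** Each $s_k$ is continuous, and $\sup_x|s_k(x)-\nabla\log q_{\sigma_k}(x)|\le\epsilon_{\rm score}/\sigma_k$.

**Assumption 3.** Each denoiser $x\mapsto x+\sigma_k^2s_k(x)$ is continuous and monotone, and $\mathbb E_{q_{\sigma_k}}|s_k-\nabla\log q_{\sigma_k}|^2\le\epsilon_{\rm score}^2/\sigma_k^2$.

### 5.2 The Theoretical Guarantee

**Theorem 3.** *Let Assumption 1 hold, take any grid, and let $x\sim q_\delta$.*

*(i) Under Assumption 2, $\widehat G$ is onto. Every solution of $\widehat G(\hat z)=x$ lies within $S_1\epsilon_{\rm score}$ of $G^{-1}(x)$. Hence every measurable choice of solution satisfies*
$$\|\hat z-z^\star\|_2\le2\theta\sqrt{\mathcal I/3}+S_1\epsilon_{\rm score}.$$

*(ii) Under Assumption 3, $\widehat G$ is a bijection, and $\hat z=\widehat G^{-1}(x)$ satisfies*
$$\|\hat z-z^\star\|_2\le\sqrt{2S_2\mathcal I}+S_1\epsilon_{\rm score}.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, take any grid, and let $x\sim q_\delta$. Then explicit inversion satisfies*
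$$\|\tilde z-z^\star\|_2\le e^{3S_2/2}\Big(4\sqrt{S_2(d+\mathcal I)}+S_1\epsilon_{\rm score}\Big).$$

With the exponential stepsize and $K\ge\max\{\Lambda,\Lambda^2\}$, these bounds give the last three rows of Table 1.

**Remark 2.** The score error may be as large as $\epsilon\sqrt d/\Lambda$. This is an accuracy requirement per coordinate, and it does not tighten as $d$ grows. Two models that meet it assign nearly the same seed to a typical sample, since both are close to $z^\star$. This is a quantitative form of the identifiability of encodings observed by Song et al. (2021b).

### 5.3 Technical Challenge

**Proof Sketch.** In the variables $\lambda=1/\sigma$ and $u=x/\sigma$, the PFODE is $u'=D_\lambda(u)$, where $D_\lambda$ is the posterior mean. At each level, $D_\lambda$ is the gradient of a convex function. Two trajectories therefore approach each other in the encoding direction, and local errors are not amplified.

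**The noise level changes within a step.** Adding up local errors gives only the order $1/2$ of Theorem 3(ii). The denoiser can change abruptly as the noise level crosses a threshold, so a better bound must use cancellation between steps.

We compare the two denoisers without estimating their difference. Move the true point back along its tangent line to the previous grid level. At the resulting point, the true denoiser is an approximate subgradient of the previous level's potential. The slack is a KL divergence between two posteriors, and it depends only on the true trajectory. This slack bounds the growth of the *squared* error directly.

**The slack is evaluated at an atypical point.** The point reached along the tangent does not have the law of noisy data. However, it is a conditional expectation of a point that does. Jensen's inequality then bounds the mean slack in terms of the MMSE curve. The resulting sum over all steps is $O(\theta^2\mathcal I)$.

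## 6 Conclusion

For exact scores and any data with finite second moment, the Euler sampler of the VE model has backward error $O(\theta\sqrt{\mathcal I})$, and this is sharp. Its seed error per coordinate therefore converges at first order in any dimension, without a corrector. We have not shown that the order $1/2$ in Theorems 3(ii) and 4 is sharp. It remains open whether explicit inversion is also first order.

# Appendix

## A Notation

Put $\lambda=1/\sigma$ and $\lambda_k=1/\sigma_k$, so that $\lambda_{k+1}-\lambda_k=\theta_k\lambda_k$. Let $p_\lambda$ be the density of $\lambda X+Z$. The posterior of $X$ given $\lambda X+Z=u$ is
$$\pi_{\lambda,u}(\mathrm dy)=e^{\lambda\langle u,y\rangle-\lambda^2|y|^2/2-\psi_\lambda(u)}\,q_0(\mathrm dy),$$
where $\psi_\lambda(u)$ is the logarithm of the normalizing constant. Let $D_\lambda(u)$ be its mean. Differentiating under the integral gives
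$$\nabla\psi_\lambda=\lambda D_\lambda,\qquad\nabla D_\lambda(u)=\lambda\operatorname{Cov}(\pi_{\lambda,u}).$$
Hence $\psi_\lambda$ is convex and $D_\lambda$ is monotone. Also $p_\lambda=\gamma e^{\psi_\lambda}$, so
$$n_\lambda(u):=u-\lambda D_\lambda(u)=-\nabla\log p_\lambda(u).$$
Jensen's inequality gives $\lambda\langle u,\mathbb EX\rangle-\lambda^2M^2/2\le\psi_\lambda(u)$, and completing the square gives $\psi_\lambda(u)\le|u|^2/2$. These bounds justify the expectations of $\psi_\lambda$ below.

**The two trajectories.** With $u=x/\sigma$ and $U_k=x_k/\sigma_k$, equations (1) and (2) with exact scores become
$$u'(\lambda)=D_\lambda(u(\lambda)),\qquad U_{k+1}=U_k+(\lambda_{k+1}-\lambda_k)D_{\lambda_k}(U_k).\tag{5}$$
We always take $U_K=u(\lambda_K)=x/\delta$ with $x\sim q_\delta$. Then $z=U_0$ and $z^\star=u(\lambda_0)$. For approximated scores, $D_{\lambda_k}$ is replaced by $\widehat D_k(u)=\sigma_ku+\sigma_k^2s_k(\sigma_ku)$.

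We use three standard facts.

1. Under Assumption 1, the flow of (1) consists of diffeomorphisms that transport the marginals, so $u(\lambda)\sim p_\lambda$ for every $\lambda$. See Song et al. (2021b) and Brosse and Dalalyan (2026, Section 2).
2. If $F:\mathbb R^d\to\mathbb R^d$ is continuous and monotone and $c>0$, then $\mathrm{id}+cF$ is a bijection with a $1$-Lipschitz inverse (Minty, 1962). In particular, $G$ is a bijection.
3. Let $m(\lambda)=\mathbb E|X-D_\lambda(\lambda X+Z)|^2$ and $I(\lambda)=I(X;\lambda X+Z)$. Then $m$ is nonincreasing and $I(\lambda)=\int_0^\lambda s\,m(s)\,\mathrm ds$ (Guo et al., 2005). Note that $\mathcal I=I(\lambda_K)$.

Since $I(\lambda)$ is the entropy of $p_\lambda$ minus that of $\gamma$, we also have
$$\mathbb E\,\psi_\lambda(\lambda X+Z)=\tfrac12\lambda^2M^2-I(\lambda).\tag{6}$$

## B The Calculation for Previous Work

Suppose that the exact trajectory satisfies $\|x''(\sigma)\|_2\le B/\sigma$. By Taylor's formula, it satisfies the discrete recursion in (5) up to a residual of $L^2$ norm at most $B\theta_k^2/2$. Lemma 2 below then gives $\mathcal E_K\le BS_2/2=O(B\Lambda^2/K)$ for the exponential stepsize. The values $B=O(d^{3/2})$ and $B=O(d^{5/4})$ give the first two rows of Table 1.

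## C The Proof for the Exact Score

### C.1 The Key Lemma

**Lemma 1.** *Let $0<\ell\le\lambda$. For $u\in\mathbb R^d$, put*
$$D=D_\lambda(u),\qquad b=u-(\lambda-\ell)D,\qquad\Delta_{\ell,\lambda}(u)=\mathrm{KL}(\pi_{\lambda,u}\,\|\,\pi_{\ell,b}).$$

*(i) For every $v\in\mathbb R^d$, $\ \ell\,\langle v-b,\,D_\ell(v)-D\rangle\ge-\Delta_{\ell,\lambda}(u)$.*

*(ii) If $u\sim p_\lambda$, then $\ \mathbb E\,\Delta_{\ell,\lambda}(u)\le I(\lambda)-I(\ell)-\ell(\lambda-\ell)\,m(\lambda)$.*

*Proof.* The logarithm of the ratio of two posteriors is a quadratic polynomial. Integrating it gives, for every $v$,
$$\mathrm{KL}(\pi_{\lambda,u}\|\pi_{\ell,v})=\langle\lambda u-\ell v,D\rangle-\frac{\lambda^2-\ell^2}2\int|y|^2\pi_{\lambda,u}(\mathrm dy)-\psi_\lambda(u)+\psi_\ell(v).\tag{7}$$

(i) Subtract from (7) the same identity at $v=b$. Since KL is nonnegative,
$$-\Delta_{\ell,\lambda}(u)\le\psi_\ell(v)-\psi_\ell(b)-\ell\langle v-b,D\rangle .$$
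By convexity, $\psi_\ell(v)-\psi_\ell(b)\le\ell\langle v-b,D_\ell(v)\rangle$. This proves (i).

(ii) The quantity $\Delta_{\ell,\lambda}(u)$ is a function of $u$ alone, so we may take $u=\lambda X+Z$. Then
$$b=\mathbb E[\,u-(\lambda-\ell)X\mid u\,]=\mathbb E[\,\ell X+Z\mid u\,].$$
Jensen's inequality and (6) give $\mathbb E\psi_\ell(b)\le\frac12\ell^2M^2-I(\ell)$.

Next, $\lambda u-\ell b=(\lambda-\ell)(u+\ell D)$. We have $\mathbb E\langle u,D\rangle=\mathbb E\langle u,X\rangle=\lambda M^2$ and $\mathbb E|D|^2=M^2-m(\lambda)$. Therefore
$$\mathbb E\langle\lambda u-\ell b,D\rangle=(\lambda^2-\ell^2)M^2-\ell(\lambda-\ell)m(\lambda).$$
The integral in (7) has mean $M^2$. Take expectations in (7) at $v=b$, and use (6) for $\psi_\lambda(u)$. The multiples of $M^2$ cancel, which leaves (ii). ∎

### C.2 The Proof of Theorem 1

**Step 1: a differential inequality.** For $\lambda\in[\lambda_k,\lambda_{k+1}]$, define
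$$U(\lambda)=U_k+(\lambda-\lambda_k)D_{\lambda_k}(U_k),\qquad e(\lambda)=U(\lambda)-u(\lambda).$$
The function $e$ is continuous and piecewise smooth, and $e(\lambda_K)=0$. Inside the $k$-th step,
$$e'=D_{\lambda_k}(U_k)-D_\lambda(u(\lambda)).$$
Apply Lemma 1(i) with $\ell=\lambda_k$, $u=u(\lambda)$ and $v=U_k$. Here $v-b=e-(\lambda-\lambda_k)e'$, so
$$\frac12\frac{\mathrm d}{\mathrm d\lambda}|e|^2\ge(\lambda-\lambda_k)|e'|^2-\frac{\Delta_{\lambda_k,\lambda}(u(\lambda))}{\lambda_k}.$$
Drop the first term on the right and integrate up to $\lambda_K$. Since $\Delta\ge0$,
$$\max_\lambda|e(\lambda)|^2\le\sum_k\frac2{\lambda_k}\int_{\lambda_k}^{\lambda_{k+1}}\Delta_{\lambda_k,\lambda}(u(\lambda))\,\mathrm d\lambda .$$

**Step 2: expectations.** Since $u(\lambda)\sim p_\lambda$, Lemma 1(ii) applies at each $\lambda$. Substitute $I(\lambda)-I(\lambda_k)=\int_{\lambda_k}^\lambda s\,m(s)\,\mathrm ds$ and exchange the integrals. This gives $\mathbb E\max|e|^2\le\sum_kB_k[m]$, where
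$$B_k[m]=\frac2{\lambda_k}\int_{\lambda_k}^{\lambda_{k+1}}\Big[(\lambda_{k+1}-s)s-\lambda_k(s-\lambda_k)\Big]m(s)\,\mathrm ds .$$

**Step 3: summation.** It remains to show that
$$\sum_kB_k[m]\le\frac43\theta^2\int_0^{\lambda_K}s\,m(s)\,\mathrm ds .\tag{8}$$
Both sides are linear in $m$, and $m$ is nonnegative, bounded and nonincreasing. By the layer-cake formula, it suffices to treat $m=\mathbf 1_{[0,y)}$ with $y\le\lambda_K$. The right side is then $\frac23\theta^2y^2$.

Steps with $\lambda_k\ge y$ contribute zero. For the other steps, put $\xi=\min\{y,\lambda_{k+1}\}/\lambda_k-1\in(0,\theta_k]$. Direct integration gives
$$B_k=\lambda_k^2\Big[2\xi(\theta_k-\xi)+\theta_k\xi^2-\tfrac23\xi^3\Big].$$
If $\lambda_{k+1}\le y$, then $\xi=\theta_k$ and
$$B_k=\tfrac13\lambda_k^2\theta_k^3\le\tfrac16\theta^2(\lambda_{k+1}^2-\lambda_k^2).$$
These terms sum to at most $\theta^2y^2/6$, which proves (8) if no step has $y$ in its interior.

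Otherwise exactly one index $j$ has $\lambda_j<y<\lambda_{j+1}$. For this index, use
$$2\xi(\theta_j-\xi)\le\tfrac12\theta^2,\qquad\xi\big(\theta_j-\tfrac23\xi\big)\le\tfrac38\theta^2,\qquad2\lambda_j^2\xi\le y^2-\lambda_j^2 .$$
Adding the earlier steps gives
$$\sum_kB_k\le\theta^2\Big[\tfrac16\lambda_j^2+\tfrac12\lambda_j^2+\tfrac3{16}(y^2-\lambda_j^2)\Big]\le\tfrac23\theta^2y^2 .$$
This proves (8), and with it the first claim.

Finally, $G(z)=x$ gives $G_\#\nu=q_\delta$. The seed $z^\star$ has the law of $Z+X/T$, which is within $M/T$ of $\gamma$ in $W_2$. The triangle inequality completes the proof. ∎

### C.3 The Proof of the Corollaries

*Corollary 1.* For $K\ge\Lambda_a$ we have $\theta\le(\exp(1)-1)\Lambda_a/K$, and $2(\exp(1)-1)/\sqrt3<2$. The capacity bound on $\mathcal I$ gives the second claim.

*Corollary 2.* We have $G(z^\star)-\Phi(z^\star)=G(z^\star)-G(z)$. Also $W_2(G_\#\gamma,G_\#\nu)\le L\,W_2(\gamma,\nu)$ and $W_2(q_\delta,q_0)\le\delta\sqrt d$.

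*Corollary 3.* It suffices to show that $\mathcal I\le J$. In (i), the noise orthogonal to the subspace is independent of everything else, so the capacity bound applies in dimension $d'$. In (ii), let $C$ be the center of the first ball that contains $X$. Then
$$\mathcal I\le H(C)+I(X;X+\delta Z\mid C)\le\log N+\frac{\mathbb E|X-C|^2}{2\delta^2}.$$

*Corollary 4.* Put $\beta_k=1-\sigma_{k+1}/\sigma_k\le\theta_k$. The scheme (3) is (2) with the score multiplied by $1-\beta_k/2$. Its denoiser is
$$\widehat D_k(u)=(1-\beta_k/2)D_{\lambda_k}(u)+\frac{\beta_k}{2\lambda_k}u .$$
This map is monotone, so the sampler is a bijection. Moreover, $\lambda_k(\widehat D_k-D_{\lambda_k})=\beta_kn_{\lambda_k}/2$.

The sequence $(U_k)$ therefore satisfies the recursion of (3) up to residuals of norm at most $\theta_k^2|n_{\lambda_k}(U_k)|/2$. Lemma 4 and Theorem 1 give $\mathbb E|n_{\lambda_k}(U_k)|^2\le2d+5\mathcal I$. Lemma 2 and Theorem 1 then give the upper bound.

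For the point mass, $u(\lambda)$ is constant with law $\gamma$. Step $k$ of (3) multiplies the rescaled state by $\cosh\log(1+\theta_k)$, which gives the formula. ∎

### C.4 The Proof of Theorem 2

Let $q_0=\mathcal N(0,\tau^2I_d)$, and put $A_k=\lambda_k^2\tau^2/(1+\lambda_k^2\tau^2)$. Step $k$ of (5) multiplies $U_k$ by $1+\theta_kA_k$. Over the same step, the exact flow multiplies $u$ by $\sqrt{1+(2\theta_k+\theta_k^2)A_k}$. Hence $z=Pz^\star$, where
$$P^2=\prod_k\Big(1+\frac{\theta_k^2A_k(1-A_k)}{(1+\theta_kA_k)^2}\Big)=\prod_k\Big(1+\frac{\sinh^2(h_k/2)}{\cosh^2v_k}\Big).$$
Here $h_k=\log(1+\theta_k)$ and $v_k=\log\big(\tau/\sqrt{\sigma_k\sigma_{k+1}}\big)$. It follows that
$$P^2-1\ge\tfrac14\sum_kh_k^2\operatorname{sech}^2v_k.\tag{9}$$
Since $z^\star\sim\mathcal N(0,(1+\tau^2/T^2)I_d)$, both $\mathcal E_K$ and $W_2(\nu,\gamma)$ are at least $(P-1)\sqrt d$.

(i) Here $h_k=h=\Lambda/K\le1$ and $\tau=\delta$. The numbers $|v_k|$ are $(j+\frac12)h$ for $0\le j<K$. Since $\operatorname{sech}^2$ decreases on $[0,\infty)$,
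$$h\sum_k\operatorname{sech}^2v_k\ge\int_{h/2}^{\Lambda+h/2}\operatorname{sech}^2v\,\mathrm dv\ge\tanh\tfrac32-\tanh\tfrac12>0.44 .$$
Thus $P^2\ge1+0.11h$, and $P-1\ge h/19$. On the other hand, $\mathcal I=\frac d2\log2$ gives $\theta\sqrt{\mathcal I}\le1.02\,h\sqrt d$. The claim follows.

(ii) Average (9) over $\log\tau$ uniform on $[\log\delta,\log T]$. Each $v_k$ ranges over an interval of length $\Lambda$ that contains $0$. The integral of $\operatorname{sech}^2$ over such an interval is at least $\tanh\Lambda>0.76$. Also $\sum_kh_k^2\ge\Lambda^2/K$. So some $\tau$ has $P^2\ge1+0.19\Lambda/K$, and hence $P-1\ge\Lambda/(12K)$. ∎

## D The Proof for the Approximated Score

Write $m_k=m(\lambda_k)$ and $u_k=u(\lambda_k)$. Summation by parts and the monotonicity of $m$ give
$$\sum_{k=0}^{K-1}\lambda_k^2(m_k-m_{k+1})\le\lambda_0^2m_0+\sum_{k=1}^{K-1}(\lambda_k^2-\lambda_{k-1}^2)m_k\le2\mathcal I .$$
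By Cauchy–Schwarz, the numbers $\rho_k=\theta_k\lambda_k\sqrt{m_k-m_{k+1}}+\theta_k\epsilon_{\rm score}$ satisfy
$$\sum_k\rho_k\le\sqrt{2S_2\mathcal I}+S_1\epsilon_{\rm score}.\tag{10}$$

### D.1 The Proof of Theorem 3

(i) Let $G_k$ be the $k$-th exact-score step in (5), which is a homeomorphism. The approximated step is $G_k+g_k$, where $g_k$ is continuous and $|g_k|\le\theta_k\epsilon_{\rm score}$.

For any $w$, the map $y\mapsto w-g_k(G_k^{-1}(y))$ sends the closed ball of radius $\theta_k\epsilon_{\rm score}$ about $w$ into itself. By Brouwer's theorem it has a fixed point $y$, and $G_k^{-1}(y)$ is a preimage of $w$ under $G_k+g_k$. So $\widehat G$ is onto.

Every trajectory of $\widehat G$ satisfies the exact-score recursion up to the residuals $g_k$. Lemma 2 with $F_k=D_{\lambda_k}$ gives $|\hat z-z|\le S_1\epsilon_{\rm score}$. Now apply Theorem 1.

(ii) Minty's theorem shows that $\widehat G$ is a bijection. The exact trajectory satisfies
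$$u_{k+1}=u_k+(\lambda_{k+1}-\lambda_k)\widehat D_k(u_k)+r_k,$$
where
$$r_k=\int_{\lambda_k}^{\lambda_{k+1}}\big(D_\lambda(u(\lambda))-D_{\lambda_k}(u_k)\big)\mathrm d\lambda+\theta_k\lambda_k(D_{\lambda_k}-\widehat D_k)(u_k).$$
Since $u_k\sim p_{\lambda_k}$, Lemma 3 and Assumption 3 give $\|r_k\|_2\le\rho_k$. Apply Lemma 2 with $F_k=\widehat D_k$, and then (10). ∎

### D.2 The Proof of Theorem 4

With $V_k=y_k/\sigma_k$, the rule (4) becomes
$$V_k=V_{k+1}-(\lambda_{k+1}-\lambda_k)\widehat D_{k+1}(V_{k+1}).$$
Put $e_k=V_k-u_k$ and $a_k=\|e_k\|_2$, so that $a_K=0$. Fix $k$, and write
$$\beta=1-\lambda_k/\lambda_{k+1}\le\min\{\theta_k,1\},\qquad w=n_{\lambda_{k+1}}(V_{k+1})-n_{\lambda_{k+1}}(u_{k+1}).$$
Then $e_k=(1-\beta)e_{k+1}+\beta w+r_k$, where
$$r_k=\int_{\lambda_k}^{\lambda_{k+1}}\big(D_\lambda(u(\lambda))-D_{\lambda_{k+1}}(u_{k+1})\big)\mathrm d\lambda+\beta\lambda_{k+1}(D_{\lambda_{k+1}}-\widehat D_{k+1})(V_{k+1}).$$
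Lemma 3 and Assumption 2 give $\|r_k\|_2\le\rho_k$.

The monotonicity of $D_{\lambda_{k+1}}$ gives $\langle e_{k+1},w\rangle\le|e_{k+1}|^2$. Lemma 4 gives $\mathbb E|w|^2\le B+4a_{k+1}^2$, where $B=6d+4\mathcal I$. Expanding the square, we obtain
$$a_k\le\sqrt{(1+3\theta_k^2)\,a_{k+1}^2+\theta_k^2B}+\rho_k .$$
For $p,q,r\ge0$ we have $\sqrt{(p+q)^2+r}\le\sqrt{p^2+r}+q$. Backward induction on $k$ therefore yields
$$a_k\le\prod_{j\ge k}\sqrt{1+3\theta_j^2}\;\Big(\sqrt{B\textstyle\sum_{j\ge k}\theta_j^2}+\sum_{j\ge k}\rho_j\Big).$$
At $k=0$, the product is at most $e^{3S_2/2}$. The theorem follows from (10) and $\sqrt B+\sqrt{2\mathcal I}\le4\sqrt{d+\mathcal I}$. ∎

## E Auxiliary Lemmas

**Lemma 2.** *Let each $F_k$ be monotone and $c_k>0$. Suppose that*
$$v_{k+1}=v_k+c_kF_k(v_k),\qquad w_{k+1}=w_k+c_kF_k(w_k)+r_k,\qquad v_K=w_K .$$
*Then $|v_0-w_0|\le\sum_k|r_k|$.*

*Proof.* The map $\mathrm{id}+c_kF_k$ does not decrease distances. Hence $|v_k-w_k|\le|v_{k+1}-w_{k+1}|+|r_k|$. ∎

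**Lemma 3.** *For $\lambda_0\le\ell\le\lambda\le\lambda_K$,*
$$\mathbb E\big|D_\lambda(u(\lambda))-D_\ell(u(\ell))\big|^2\le m(\ell)-m(\lambda).$$

*Proof.* Put $Y=D_\ell(u(\ell))$ and $\kappa=\ell\,m(\ell)$. For $s\ge\ell$, let $\Psi_s$ be the flow map that sends $u(s)$ to $u(\ell)$. It is $1$-Lipschitz because every $D_t$ is monotone.

We have $Y=\varphi(u(s))$ with $\varphi=D_\ell\circ\Psi_s$. The matrix $\nabla D_\ell$ is positive semidefinite, so
$$|\operatorname{div}\varphi(u(s))|\le\operatorname{tr}\nabla D_\ell(u(\ell)).$$
The right side has mean $\kappa$. The smooth field $\varphi p_s$ and its divergence are both integrable, so we may integrate by parts:
$$\mathbb E\langle n_s(u(s)),Y\rangle=\mathbb E\operatorname{div}\varphi(u(s))\le\kappa,$$
with equality at $s=\ell$.

Put $c(s)=\mathbb E\langle u(s),Y\rangle$ and $g(s)=\mathbb E\langle D_s(u(s)),Y\rangle$. Then $c$ is absolutely continuous with derivative $g$. The last display says that $g(s)\ge(c(s)-\kappa)/s$, with equality at $s=\ell$. It follows that $(c(s)-\kappa)/s$ is nondecreasing, and so $g(\lambda)\ge g(\ell)=\mathbb E|Y|^2$. Consequently,
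$$\mathbb E|D_\lambda(u(\lambda))-Y|^2\le\mathbb E|D_\lambda(u(\lambda))|^2-\mathbb E|Y|^2=m(\ell)-m(\lambda).\qquad∎$$

**Lemma 4.** *Let $0<\lambda\le\lambda_K$ and $u\sim p_\lambda$, and let $V$ be any random vector on the same probability space. Then*
$$\mathbb E|n_\lambda(u)|^2\le d,\qquad\mathbb E|n_\lambda(V)|^2\le2d+2\mathcal I+2\,\mathbb E|V-u|^2 .$$

*Proof.* The first bound holds because $n_\lambda(\lambda X+Z)=\mathbb E[Z\mid\lambda X+Z]$.

For the second, put $H(v)=|v|^2-2\psi_\lambda(v)$. The definition of the posterior gives
$$H(v)=2\,\mathrm{KL}(\pi_{\lambda,v}\|q_0)+\int|v-\lambda y|^2\pi_{\lambda,v}(\mathrm dy)\ge|n_\lambda(v)|^2 .$$
By the convexity of $\psi_\lambda$,
$$H(V)\le H(u)+2\langle n_\lambda(u),V-u\rangle+|V-u|^2\le H(u)+|n_\lambda(u)|^2+2|V-u|^2 .$$
Finally, (6) gives $\mathbb EH(u)=d+2I(\lambda)\le d+2\mathcal I$. ∎
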